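# On the Convergence of UCT for Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The UCT algorithm plans by growing a search tree, averaging the simulated returns at each node, and choosing actions with an Upper Confidence Bound (UCB) rule. Its known guarantees require a finite horizon or a discount factor. Many planning tasks have neither: the agent pays costs until it reaches a goal, and a bad policy may never get there. When Kocsis and Szepesvári introduced UCT in 2006, they left open its analysis on these stochastic shortest path problems, together with the effect of the randomized rule they used to stop simulations. We settle the convergence question for both. On every finite stochastic shortest path problem satisfying the standard assumptions, UCT with no depth limit converges to the optimal values almost surely and in mean. This holds for every exploration constant and every evaluation function, with or without randomized stopping. The theorem also covers zero-cost cycles when leaves are evaluated by rollouts, and goal-directed partially observable problems with observable costs. We also show that no polynomial rate is common to all such problems.

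## 1 Introduction

The basic guarantee for Monte Carlo tree search is that UCT is consistent: as the number of simulations grows, its estimate at the root approaches the optimal value. Kocsis and Szepesvári (2006) stated this for finite-horizon Markov decision processes (MDPs), and treated discounted MDPs by truncation. Their argument, like the later ones, is an induction that starts at the last level of the tree.

In navigation, routing and other goal-directed tasks there is no last level. The objective is the expected total cost until a goal is reached, which is the stochastic shortest path (SSP) problem (Bertsekas and Tsitsiklis, 1991). UCT has been applied to such tasks from the start. The sailing domain in the original paper is an SSP problem, and there each simulation was stopped at a node with probability inversely proportional to its visit count. That paper ends by asking for an analysis of UCT on SSP problems and of this stopping rule. To our knowledge, neither has been given.

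The difficulty is that returns are unbounded and that even an optimal policy may unfold into an infinite tree. The search below a node can remain misled for an extremely long time (Coquelin and Munos, 2007), and new nodes appear forever. One must rule out that these nodes together keep the estimate at the root away from its target.

Our starting point is the analysis by Dong, Wang and Ross (2022) of a tabular Monte Carlo algorithm with UCB exploration. They argue on a single sample path, run a backward induction only along the optimal policy, and control every other action by the one-sided fact that no policy beats the optimal value. Their induction needs a base case, so they assume that an optimal policy never revisits a state.

Our main result is that UCT converges on SSP problems without any such assumption. We keep the three ingredients above and replace the base case by a lemma on termination. Suppose that an adversary sees all the sampled transitions and, at every node, replaces the transition law by its empirical frequencies at a sample size of its choice. We show that a terminating policy still terminates exponentially fast. This gives an integrable bound on all the averages that UCT ever computes, and the induction can then be started arbitrarily deep in the tree.

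We also examine the speed of convergence. When optimal actions never lead back to an earlier state, the error is almost surely $O(\sqrt{\log\log n/n})$. Without this property, the bias can decay more slowly than any prescribed power of $n$.

## 2 Preliminaries

An SSP problem has a countable set $\mathcal S$ of states and an additional terminal state $\dagger$. Each state has between $1$ and $K$ actions. Taking action $a$ in state $s$ produces a random pair $(Y,S')$, consisting of a cost $Y\in[-1,1]$ with mean $c(s,a)$ and a next state with law $P(\cdot|s,a)$. This law is supported on at most $B$ states. Functions of the state are zero at $\dagger$. We write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$, and $\|\cdot\|$ for the supremum norm. Let $T$ be the number of steps until $\dagger$ is reached.

**Assumption 1.** There is a stationary deterministic policy $\pi$ with $\sup_s\mathbb E^\pi_s[T]<\infty$.

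The algorithm does not know $\pi$. By Markov's inequality and the Markov property, $T$ has geometric tails under $\pi$, uniformly in the initial state.

Let $V^*(s)$ be the infimum of the expected total cost from $s$, over the deterministic history-dependent policies with $\mathbb E_s[T]<\infty$.

The planner has an *evaluation function*. Called at $s$, it returns an independent sample of a random variable $H_s$ with mean $h(s)$.

**Assumption 2.** For every $p\ge1$, $\mu_p:=\sup_s\mathbb E|H_s|^p<\infty$.

Any bounded heuristic qualifies. So does the cost of a complete rollout of a stationary, possibly randomized, policy whose expected duration is bounded.

**Assumption 3.** One of the following holds.

- **(a)** There are a bounded function $\Phi$ and $\delta>0$ such that $c(s,a)+P\Phi(s,a)-\Phi(s)\ge\delta$ for all $(s,a)$.
- **(b)** All costs are nonnegative, and $h\ge V^*$.

Condition (a) says that delay is costly. It holds with $\Phi=0$ if the mean costs are at least $\delta$. We show in Section 4 that it holds for every finite problem satisfying the assumptions of Bertsekas and Tsitsiklis (1991). Under (a), the first $\ell$ steps of any policy have expected cost at least $\delta\,\mathbb E[\min(T,\ell)]-2\|\Phi\|$. Policies of infinite expected duration therefore have infinite cost.

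Condition (b) allows zero-cost cycles. In that case $V^*$ is the optimum among terminating policies, as in Bertsekas and Yu (2013).

In both cases $V^*$ is bounded. Splitting a policy at its first step gives
$$V^*(s)=\min_aQ^*(s,a),\qquad Q^*(s,a):=c(s,a)+PV^*(s,a).$$
By optional stopping, no randomized policy of finite expected duration costs less than $V^*$. In particular, rollouts always satisfy $h\ge V^*$. We put $\Delta(s,a)=Q^*(s,a)-V^*(s)$ and call $a$ *optimal* if $\Delta(s,a)=0$.

### 2.1 The UCT Framework without a Horizon

A *node* is a sequence $v=(s_0,a_0,\dots,s_k)$ of possible transitions from the initial state $s_0$. Its state is $s_k$, and its children are written $vas'$. Statistics are kept per node, so different paths to the same state are not merged. The algorithm has an exploration constant $C>0$ and stopping probabilities $q_t$ with
$$q_1=1,\qquad q_t\to0 .$$
It repeatedly calls Algorithm 1 at the root, with all counts initially zero.

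> **Algorithm 1: Visit$(v)$**
>
> 1. If the state $s$ of $v$ is $\dagger$, return $0$.
> 2. Increase $N(v)$ by one and set $t=N(v)$.
> 3. With probability $q_t$, stop and return an evaluation of $s$.
> 4. Select an untried action $a$ if there is one. Otherwise select an action minimizing the *index* $Q(v,a)-C\sqrt{\log t/N(v,a)}$. Break ties in a fixed order.
> 5. Sample $(Y,S')$ from $(s,a)$ and set $G=Y+\text{Visit}(vaS')$.
> 6. Increase $N(v,a)$ by one, include $G$ in the average $Q(v,a)$, and return $G$.

Taking $q_t=0$ for $t\ge2$ gives the usual form of UCT, which adds at most one node per simulation. Taking $q_t=1/t$ gives the randomized rule of Kocsis and Szepesvári. Every simulation is finite, but there is no uniform bound on the depths or the returns.

## 3 Related Work

Several algorithms based on Bellman backups are known to solve SSP problems. Q-learning converges under the standard assumptions (Tsitsiklis, 1994; Yu and Bertsekas, 2013). Real-time dynamic programming (Barto et al., 1995) and LAO\* (Hansen and Zilberstein, 2001) converge when given the transition probabilities and an admissible heuristic. These analyses do not apply to UCT, which only averages sampled returns.

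Shah et al. (2022) identified a gap in the original finite-horizon analysis of UCT, and proved an $O(n^{-1/2})$ bound for a fixed-depth variant with a polynomial bonus. Auger et al. (2013) and Dam et al. (2024) also use polynomial bonuses and a finite horizon. Recent extensions still bound the depth. Tran et al. (2026) treat graph search with a horizon chosen from the discount factor and the budget, and Kong and Indelman (2026) treat finite-horizon problems with continuous observations. Coquelin and Munos (2007) and Orseau and Munos (2024) show that the transient phase of UCT can last for a tower of exponentials in the depth. All of these results concern a search of bounded depth and give no control over Algorithm 1.

The closest work on episodes of random length is tabular. Wang et al. (2022) introduced *Optimal Policy Feed-Forward* (OPFF) MDPs, in which no optimal policy revisits a state, to analyze Monte Carlo with exploring starts. Dong et al. (2022) studied UCB exploration on OPFF MDPs, with a cap on the episode length and a rule for breaking loops. We borrow their method, in Steps 3 and 5 below, but do not use their theorem. The OPFF property is restrictive for SSP problems: it fails as soon as an optimal move can slip and leave the agent in place.

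Two standard devices also appear in the proof. We bound the total cost of an action by examining its last selection, as is common in bandit analysis. We also use a first-moment bound over lines of descent in a branching process, as in Kingman (1975).

## 4 Almost Sure Convergence for Stochastic Shortest Path Problems

It is convenient to draw all the randomness in advance. Give each nonterminal node $v$ a sequence of stopping coins, a sequence of evaluations and, for each action, an i.i.d. sequence of pairs $(Y,S')$. All these variables are independent. Visit $t$ to $v$ uses the $t$-th coin and, if it stops, the $t$-th evaluation. The $m$-th selection of an action uses its $m$-th pair.

The successive returns of $v$ depend only on the sequences in the subtree of $v$. We may therefore define them by calling Visit$(v)$ forever. Let $V_n(v)$ be the average of the first $n$ returns of $v$, with $V_n=0$ at terminal nodes. Let $Q_m(v,a)$ be the average of the first $m$ returns of action $a$ at $v$, and let $N_n(v,a)$ count the selections of $a$ in the first $n$ visits.

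**Theorem 1 (Convergence of UCT for SSP problems).** *Suppose that Assumptions 1–3 hold. For every $C>0$, every sequence $(q_t)$ as above, and every nonterminal node $v$ with state $s$:*

1. *$V_n(v)\to V^*(s)$ w.p.1 and in $L^1$.*
2. *W.p.1, every action $a$ is selected infinitely often, and $Q_m(v,a)\to Q^*(s,a)$.*
3. *W.p.1, $N_n(v,a)/\log n\to C^2/\Delta(s,a)^2$ for every action with $\Delta(s,a)>0$.*

*Proof.* There are countably many nodes, so each almost sure statement below holds at all nodes simultaneously. Constants in $O(\cdot)$ may depend on the node and the sample path.

**Step 1: Basic relations.** Write the $t$-th return of $v$ as $G_t=D_t+H_t$. Here $D_t$ is the sum of the costs in simulation $t$ from $v$, and $H_t$ is the evaluation at the state $z_t$ where it ends, with $H_t=0$ if $z_t=\dagger$.

Since $q_1=1$, every node at which simulation $t$ selects an action was the endpoint of an earlier simulation. Hence simulation $t$ makes at most $t-1$ transitions. Applying this to the children of $v$, the $m$-th return of an action involves at most $m$ transitions.

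Let $\hat P_m(\cdot|v,a)$ and $\hat c_m(v,a)$ be the empirical next-state law and mean cost of the first $m$ pairs for $(v,a)$. A child is visited only through its parent, so
$$Q_m(v,a)=\hat c_m(v,a)+\sum_{s'}\hat P_m(s'|v,a)\,V_{m\hat P_m(s'|v,a)}(vas'),\tag{1}$$
where terms of frequency zero are omitted.

The variables $\mathbb I\{\text{visit }t\text{ stops at }v\}(1+|H_t|)$ are independent, with bounded variances and means at most $q_t(1+\mu_1)$. By Kolmogorov's strong law of large numbers (SLLN),
$$\sum_{t\le n}\mathbb I\{\text{visit }t\text{ stops at }v\}(1+|H_t|)=o(n)\quad\text{w.p.1}.\tag{2}$$

Next, the variable
$$\xi(v)=\sup_n\frac1n\sum_{t\le n}|H_t|$$
has every moment bounded uniformly in $v$. To see this, let $d_t$ be $|H_t|^p$ minus its conditional mean given the earlier simulations. That conditional mean is at most $\mu_p$, and $\mathbb E d_t^2\le\mu_{2p}$. The martingale $M_n=\sum_{t\le n}d_t/t$ thus satisfies $\mathbb E M_n^2\le2\mu_{2p}$. Jensen's inequality and summation by parts give $\xi(v)^p\le\mu_p+2\sup_n|M_n|$, and Doob's inequality bounds the expectation.

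Finally, fix $n$ and a real number $y$. Suppose that every action selected at least twice in the first $n$ visits had index at most $y$ at its last selection. If such an action was selected $m$ times, its first $m-1$ returns sum to at most $(m-1)y+C\sqrt{(m-1)\log n}$. Let $R_n$ be the set of visits $t\le n$ that either stop at $v$ or are the last selection of some action. Summing over actions and using Cauchy–Schwarz,
$$nV_n(v)\le(n-|R_n|)\,y+C\sqrt{Kn\log n}+\sum_{t\in R_n}G_t.\tag{3}$$

**Step 2: An integrable upper bound.** Put
$$x_n(v)=\max\{0,V_1(v),\dots,V_n(v)\},\qquad x_0(v)=0,\qquad X(v)=\sup_nx_n(v).$$
We show that
$$\sup_v\mathbb E X(v)<\infty.\tag{4}$$

Let $a=\pi(s)$ and $y=\max\{0,Q_1(v,a),\dots,Q_{n-1}(v,a)\}$. An action is selected for a second time only after all actions have been tried. Its index is then at most that of $a$, which is at most $y$. So (3) applies.

The last return of an action $b$ involves at most $N_n(v,b)$ transitions. Therefore $\sum_{t\in R_n}G_t\le n+n\xi(v)$, and
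$$V_n(v)\le y+C\sqrt K+1+\xi(v).$$
Set $\zeta(v)=2+C\sqrt K+\xi(v)$ and bound $y$ using (1). This gives
$$x_n(v)\le\zeta(v)+\max_{1\le m\le n}\sum_{s'}\hat P_m(s'|v,a)\,x_{n-1}(vas').\tag{5}$$
We may write $x_n$ in place of $V_n$ on the left because the right side is nonnegative and nondecreasing in $n$.

Let $\mathcal T$ be the tree of nonterminal nodes reachable from $v$ under $\pi$. Let $\mathcal T_\ell$ be its nodes $\ell$ levels below $v$, so that $|\mathcal T_\ell|\le B^\ell$. For $u\in\mathcal T$, write $\hat P_m(\cdot|u)$ for the empirical law of the action that $\pi$ takes at $u$.

Any map $\mathbf m:\mathcal T\to\{1,2,\dots\}$ defines a walk that starts at $v$, moves from $u$ according to $\hat P_{\mathbf m(u)}(\cdot|u)$, and ends at $\dagger$. With the samples held fixed, let $w_{\mathbf m}(u)$ be the probability that this walk reaches $u$. Define
$$W_\ell=\sup_{\mathbf m}\sum_{u\in\mathcal T_\ell}w_{\mathbf m}(u)\in[0,1].\tag{6}$$

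For $u\in\mathcal T_\ell$ with $\ell<n$, choose $\mathbf m(u)$ to attain the maximum in (5) for $x_{n-\ell}(u)$. Iterating (5) gives $x_n(v)\le\sum_{\ell<n}\sum_{u\in\mathcal T_\ell}w_{\mathbf m}(u)\zeta(u)$. Hence, with an empty maximum equal to zero,
$$X(v)\le\sum_{\ell\ge0}W_\ell\max_{u\in\mathcal T_\ell}\zeta(u).$$

Lemma 1 in Appendix A gives $\mathbb E W_\ell\le Ae^{-\gamma\ell}$, where $A$ and $\gamma>0$ do not depend on $v$. Choose $p\ge2$ with $B^{1/p}<e^{\gamma/2}$. By Cauchy–Schwarz, $W_\ell^2\le W_\ell$, and $\max_u\zeta(u)^p\le\sum_u\zeta(u)^p$,
$$\mathbb E X(v)\le\sum_{\ell\ge0}\sqrt A\,e^{-\gamma\ell/2}B^{\ell/p}\,\sup_u\big(\mathbb E\zeta(u)^p\big)^{1/p}<\infty.$$
This proves (4).

**Step 3: The one-sided bound.** We show that $\liminf_nV_n(v)\ge V^*(s)$ w.p.1. Put $\chi(s,a)=1$ under Assumption 3(a) and $\chi(s,a)=c(s,a)$ under 3(b). In both cases $0\le\chi\le1$ and $c\le\chi$.

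We claim that for every $\epsilon>0$ there are $\lambda,\kappa>0$ and a function $U$ with $\|U-V^*\|\le\epsilon$ such that, for every state-action pair,
$$\mathbb E\exp\big(-\lambda\,[\,Y-\kappa\chi(s,a)+U(S')-U(s)\,]\big)\le1.\tag{7}$$

Under (a), take $U=(1-\alpha)V^*+\alpha\Phi$ with $\alpha>0$ small, and $\kappa=\alpha\delta/2$. The variable in square brackets is uniformly bounded and has mean at least $\kappa$. Hoeffding's lemma gives (7) for small $\lambda$.

Under (b), define $U$ by $e^{-\lambda U}=1-(1-2\kappa)\lambda V^*$. As $\lambda\to0$, $U$ tends uniformly to $(1-2\kappa)V^*$. Choose $\kappa<1/2$, and then $\lambda$, so small that $\|U-V^*\|\le\epsilon$ and
$$(1-e^{-\lambda y})\,e^{-\lambda U(s')}\ge(1-\kappa)\lambda y\qquad\text{for all }y\in[0,1]\text{ and all }s'.$$
Then
$$\begin{aligned}
\mathbb E e^{-\lambda(Y+U(S'))}&\le1-(1-2\kappa)\lambda PV^*(s,a)-(1-\kappa)\lambda c(s,a)\\
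&\le e^{-\lambda U(s)}-\kappa\lambda c(s,a)\le e^{-\lambda U(s)-\kappa\lambda c(s,a)},
\end{aligned}$$
where we used $Q^*\ge V^*$ and then $e^{-\lambda U(s)}\le1$. This proves the claim.

Multiply the exponentials in (7) over all transitions made by the successive simulations from $v$. The running product is a nonnegative supermartingale starting at $1$. Its supremum $Z$ satisfies $\mathbb P(Z\ge x)\le1/x$, so $\mathbb E\log Z\le1$. Let $\tau_t$ be the sum of $\chi$ over the transitions of simulation $t$. The terms in $U$ telescope within each simulation, so
$$\sum_{t\le n}D_t\ge nU(s)+\sum_{t\le n}\big(\kappa\tau_t-U(z_t)\big)-\frac{\log Z}{\lambda}.\tag{8}$$
The variables $H_t-h(z_t)$ are martingale differences with bounded variances, so their partial sums are $o(n)$ w.p.1. Consequently
$$nV_n(v)\ge nU(s)+\sum_{t\le n}\big(\kappa\tau_t+h(z_t)-U(z_t)\big)-o(n).\tag{9}$$

Under (b), every summand in (9) is at least $-\epsilon$. Under (a), $\tau_t$ is the depth of simulation $t$. A summand is then at least $-\|h-U\|$, and it is negative only if the simulation stops at a nonterminal node of depth less than $\|h-U\|/\kappa$. There are finitely many such nodes, and by (2) each accounts for $o(n)$ stops. In both cases $\liminf_nV_n(v)\ge V^*(s)-2\epsilon$. Letting $\epsilon\to0$ along a sequence,
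$$\liminf_nV_n(v)\ge V^*(s)\quad\text{w.p.1}.\tag{10}$$

**Step 4: A single return is negligible.** By (4) and (9), $\sum_{t\le n}\tau_t=O(n)$ w.p.1.

Along the path of simulation $n$, the partial sums of $\chi$ rise from $0$ to $\tau_n$ in increments of at most $1$. For each integer $0\le j\le\tau_n$, consider the first node of the path at which the partial sum is at least $j$. These nodes are distinct, and each is the endpoint of one of the first $n$ simulations. Thus
$$\sum_{t\le n}\tau_t\ge\sum_{j=0}^{\lfloor\tau_n\rfloor}j,$$
and so $\tau_n=O(\sqrt n)$.

Since $c\le\chi$, the cost $D_n$ is at most $\tau_n$ plus a sum of fewer than $n$ martingale differences bounded by $2$. By the Azuma–Hoeffding inequality and Borel–Cantelli, that sum is $o(n)$ w.p.1. Chebyshev's inequality and Borel–Cantelli give $H_n=o(n)$. Hence
$$\max_{t\le n}G_t^+=o(n)\quad\text{w.p.1}.\tag{11}$$

**Step 5: Backward induction.** Let $L(v)=\limsup_nV_n(v)$, so that $V^*(s)\le L(v)\le X(v)$. By (1), (10) and the SLLN, w.p.1 every action satisfies
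$$Q^*(s,a)\le\liminf_mQ_m(v,a)\le\limsup_mQ_m(v,a)\le c(s,a)+\sum_{s'}P(s'|s,a)L(vas').\tag{12}$$
In particular, all the $|Q_m(v,a)|$ are bounded by a finite random number $M$.

By (2) there are infinitely many selections at $v$, so every action is tried. Suppose that $a$ is selected exactly $m_0<\infty$ times. At a sufficiently late visit $t$, an action with at least $4m_0$ selections has index at least
$$-M-\tfrac C2\sqrt{\log t/m_0}\;>\;M-C\sqrt{\log t/m_0}.$$
This exceeds the index of $a$, so such an action is not selected. Every action is then selected finitely often, a contradiction. Thus all actions are selected infinitely often.

Now fix any action $a$ and any $y>\limsup_mQ_m(v,a)$. From some visit onward, the index of $a$ is at most $y$, and hence so is the index of the selected action. For large $n$, the last selection of every action comes after that visit, so (3) applies. By (2) and (11), $|R_n|=o(n)$ and $\sum_{t\in R_n}G_t\le o(n)$. Therefore $L(v)\le y$. Together with (12), this gives
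$$L(v)\le c(s,a)+\sum_{s'}P(s'|s,a)L(vas')\qquad\text{for every action }a.\tag{13}$$

Let $\sigma$ be a deterministic history-dependent policy with $\mathbb E^\sigma_s[T]<\infty$. Apply (13) along $\sigma$ for $\ell$ levels, use $L\le X$ at the nonterminal nodes of level $\ell$, and take expectations:
$$\mathbb E L(v)\le\mathbb E_s^\sigma\Big[\sum_{i<\min(T,\ell)}c(s_i,a_i)\Big]+\mathbb P_s^\sigma(T>\ell)\,\sup_u\mathbb E X(u).$$
By (4), the last term vanishes as $\ell\to\infty$. The first term tends to the expected cost of $\sigma$, by dominated convergence. Taking the infimum over $\sigma$ yields $\mathbb E L(v)\le V^*(s)$. Since $L(v)\ge V^*(s)$ w.p.1, we have $L(v)=V^*(s)$ w.p.1.

With (10) and (12), this proves the almost sure convergence in parts 1 and 2. Moreover, (8) gives
$$-2\|U\|-\xi(v)-\lambda^{-1}\log Z\le V_n(v)\le X(v).$$
Both bounds are integrable, so $V_n(v)$ also converges in $L^1$.

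**Step 6: Counting suboptimal selections.** Let $\Delta=\Delta(s,a)>0$. The index of an optimal action is at most $V^*(s)+o(1)$. So if $a$ is selected at visit $t$, then $C\sqrt{\log t/N_{t-1}(v,a)}\ge\Delta-o(1)$. It follows that $N_n(v,a)\le(C^2/\Delta^2+o(1))\log n$.

For the reverse inequality, consider the action selected most often in the first $n$ visits. For large $n$ it is optimal and has at least $n/(2K)$ selections. Its last selection occurs at a visit $t\in[n/(2K),n]$, with index $V^*(s)+o(1)$. The index of $a$ was no smaller at that visit, so $C\sqrt{\log t/N_{t-1}(v,a)}\le\Delta+o(1)$. Thus $N_n(v,a)\ge(C^2/\Delta^2-o(1))\log n$. $\square$

By part 2, every node is visited infinitely often in the actual search from the root. The root action with the smallest average, and likewise the most selected one, is optimal from some time onward w.p.1. Hence both the failure probability and the bias tend to zero.

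**Finite SSP problems.** Bertsekas and Tsitsiklis (1991) assume that some stationary deterministic policy is *proper*, meaning that it terminates w.p.1 from every state, and that every improper one has cost $+\infty$ from some state. They prove that the optimal cost is then finite and satisfies Bellman's equation. For finite $\mathcal S$, their first condition is Assumption 1. We check that their two conditions imply Assumption 3(a).

Let $R\subseteq\mathcal S$ be a recurrent class of a stationary deterministic policy. Following that policy on $R$ and a proper policy elsewhere is improper. If the average cost on $R$ were at most zero, the expected partial costs of this policy would be bounded above from every state, contrary to the second condition. So each of the finitely many such classes has positive average cost. For small $\delta>0$, the costs $c-\delta$ therefore satisfy both conditions too. Their optimal cost $\Phi$ obeys $\Phi\le c-\delta+P\Phi$, which is 3(a).

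Theorem 1 thus applies to every such problem, for any real-valued heuristic. The heuristic need not be admissible.

**Partially observable problems.** Consider a POMDP with $k$ hidden states, finitely many actions and observations, and an observable goal that is reachable from every state. Suppose that the costs are positive and determined by the action and the observation. The POMCP algorithm of Silver and Veness (2010), run without discounting or a depth limit, is Algorithm 1 on the countable MDP of action-observation histories. Assumption 3(a) holds there with $\Phi=0$.

Uniformly random actions reach the goal within $k$ steps with probability at least some $p_0>0$, from every hidden state. Uniform rollouts therefore satisfy Assumption 2. By averaging, for each belief some fixed sequence of $k$ actions also succeeds with probability at least $p_0$. Playing such sequences in consecutive blocks verifies Assumption 1. Hence POMCP converges to the optimal expected total cost.

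## 5 Rates of Convergence

Theorem 1 shows that UCT does not need the OPFF property in order to converge. We now look at two kinds of environment, which show that the property does affect the rate.

### 5.1 Feed-Forward Problems

**Proposition 1.** *In Theorem 1, suppose that $\mathcal S$ is finite, that $q_t=O(1/t)$, and that the transitions possible under optimal actions form an acyclic graph. Then $V_n(v)-V^*(s)=O(\sqrt{\log\log n/n})$ w.p.1.*

*Proof.* We use backward induction on the acyclic graph. For an optimal action $a$, identity (1), the inductive hypothesis and the law of the iterated logarithm give
$$m\big(Q_m(v,a)-V^*(s)\big)=O(\sqrt{m\log\log m}).$$
By parts 2 and 3 of Theorem 1, the other actions contribute $O(\log n)$ to $n(V_n(v)-V^*(s))$. Since $\sum_tq_t/\sqrt t<\infty$, Kronecker's lemma shows that the sum in (2) is $o(\sqrt n)$ w.p.1. Adding the three contributions completes the induction. $\square$

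Suboptimal actions may still form arbitrary cycles in this proposition.

### 5.2 A Two-State Loop

**Proposition 2.** *For every $\beta>0$ there is a two-state problem with unit costs and zero evaluations, satisfying Assumptions 1–3, in which the root $v$ has $V^*(s_0)-\mathbb E V_n(v)\ge n^{-\beta}$ for all large $n$.*

*Proof.* Each state has one action. It terminates with probability $p$ and otherwise moves to a uniformly chosen state. Thus $V^*=1/p$.

Extend simulation $t\le n$ to a complete trajectory of length $T$, so that $G_t\le T$. Let $\ell=\lceil\log_2n\rceil+1$. Given $T>\ell$, the node at depth $\ell$ is uniform among $2^\ell\ge2n$ nodes, of which fewer than $n$ have been visited. With conditional probability at least $1/2$ it is new, and then $G_t\le\ell\le T-1$. Hence
$$\mathbb E G_t\le\frac1p-\frac{(1-p)^\ell}2.$$
It suffices to choose $p$ with $-\log_2(1-p)<\beta$. $\square$

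The example involves no choice of action. So no change of bonus can carry the $O(n^{-1/2})$ bound for fixed-depth search over to Algorithm 1 on all SSP problems.

## 6 Conclusion

We have shown that UCT converges on stochastic shortest path problems without a horizon, a discount factor or a feed-forward optimal policy, and that randomized stopping does not change the limit. Several questions remain. The theorem is asymptotic, and we have not determined the rate for a given problem that is not feed-forward. Identity (1) relies on the tree structure, so the proof does not cover implementations that merge transpositions. Assumption 1 excludes dead ends, even avoidable ones. It would also be useful to know whether the result extends to shortest path games, in which an opponent can steer the search toward branches where termination has not yet been sampled.

## Appendix A: Termination under Empirical Transition Frequencies

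The sample sizes in (6) may depend on all the samples in the tree. They may also be small, so the empirical laws need not be close to the true ones. We use a weaker fact: whatever sample size is chosen at a node, the first transition sampled there keeps a positive weight. Following first samples produces an ordinary trajectory of $\pi$, which terminates. The proof shows that every long path in the tree meets many such trajectories whose weight is bounded below.

**Lemma 1 (Termination for all sample sizes).** *Under Assumption 1, there are $A<\infty$ and $\gamma>0$ such that $\mathbb E W_\ell\le Ae^{-\gamma\ell}$ for every nonterminal node $v$ and every $\ell\ge0$.*

Only finitely many coordinates of $\mathbf m$ affect the sum in (6), so $W_\ell$ is measurable.

## Appendix B: Proof of Lemma 1

*Proof.* All bounds and limits below are uniform over nodes.

**Spines.** The *first successor* of $u\in\mathcal T$ is the first next state sampled for the action of $\pi$ at $u$. The *spine* of $u$ is the path that starts at $u$ and follows first successors until $\dagger$. Let $T(u)\ge1$ be the number of nonterminal nodes on it. Different nodes have independent samples, so the spine has the law of a trajectory of $\pi$. Hence there is $\theta>0$ for which $\mathbb E[T(u)^2e^{2\theta T(u)}]$ is bounded.

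Let $\eta(u)=\inf_m\hat P_m(s'|u)$, where $s'$ is the first successor of $u$. Let $r(u)$ be the product of $\eta$ over the nonterminal nodes of the spine of $u$. For every $\mathbf m$, a walk at $u$ follows this spine all the way to $\dagger$ with probability at least $r(u)$.

We claim that
$$\mathbb P(r(u)<\epsilon)\to0\quad\text{as }\epsilon\to0.\tag{14}$$
Fix $x\in(0,1)$. The chance that the first successor is a state of transition probability less than $x$ is at most $Bx$. Given any other value of the first successor, $\eta(u)$ stochastically dominates
$$\eta_x=\inf_m\frac{1+J_2+\dots+J_m}{m},$$
where the $J_i$ are i.i.d. Bernoulli$(x)$. By the SLLN, $\eta_x>0$ w.p.1. Thus $\mathbb P(\eta(u)<\epsilon)\le Bx+\mathbb P(\eta_x<\epsilon)$, and since $x$ is arbitrary, the left side tends to zero with $\epsilon$. A union bound over the first $k$ nodes of the spine gives
$$\mathbb P(r(u)<\epsilon^k)\le\mathbb P(T(u)>k)+k\sup_{u'}\mathbb P(\eta(u')<\epsilon).$$
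Taking $k$ large and then $\epsilon$ small proves (14).

**Heads.** Call $u\in\mathcal T$ a *head* if $u=v$ or if its state is not the first successor of its parent. The spines of the heads partition $\mathcal T$. The *offspring* of a head $u$ are the heads whose parent lies on the spine of $u$. There are at most $BT(u)$ of them.

For $\epsilon,\rho\in(0,1)$, call a head *good* if $r(u)\ge\epsilon$, and put
$$f(u)=e^{\theta T(u)}\rho^{\,\mathbb I\{r(u)\ge\epsilon\}}.$$
By Cauchy–Schwarz,
$$\mathbb E[T(u)f(u)]\le\rho\,\mathbb E\big[T(u)e^{\theta T(u)}\big]+\Big(\mathbb E\big[T(u)^2e^{2\theta T(u)}\big]\,\mathbb P(r(u)<\epsilon)\Big)^{1/2}.$$
By (14), we can fix $\epsilon$ and $\rho$ so that $B\,\mathbb E[T(u)f(u)]\le1/2$ for all $u$.

A *line* is a sequence of heads $u_0=v,u_1,\dots,u_k$, each an offspring of the previous one. Let $F_k(v)$ be the sum of $\prod_{i=0}^kf(u_i)$ over all lines with $k+1$ heads. Then $\mathbb E F_0(v)\le1/2$, and
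$$F_k(v)=f(v)\sum_{u\text{ offspring of }v}F_{k-1}(u).$$
Fix a node $u$. The event that $u$ is an offspring of $v$, and the value of $f(v)$ on that event, are determined by samples outside the subtree of $u$. The variable $F_{k-1}(u)$ is determined by samples inside it. By independence,
$$\mathbb E F_k(v)\le B\,\mathbb E[T(v)f(v)]\,\sup_u\mathbb E F_{k-1}(u).$$
By induction, $\mathbb E F_k(v)\le2^{-k-1}$. The sum $F=\sum_kF_k(v)$ therefore has $\mathbb E F\le1$.

**Long paths contain many good heads.** Set $\nu=\theta/(2\log(1/\rho))$. The heads on a path from $v$ to a node of $\mathcal T_\ell$ form a line. Their spines cover the path, so their values of $T$ sum to at least $\ell$. If fewer than $\nu\ell$ of these heads are good, then
$$F\ge e^{\theta\ell}\rho^{\nu\ell}=e^{\theta\ell/2}.$$
By Markov's inequality, outside an event of probability at most $e^{-\theta\ell/2}$, every path from $v$ to $\mathcal T_\ell$ contains at least $\nu\ell$ good heads.

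Fix samples outside this event, and take any $\mathbf m$. Whenever the walk arrives at a good head, it has conditional probability at least $\epsilon$ of following that spine to $\dagger$ without meeting another head. It therefore visits $j$ or more good heads with probability at most $(1-\epsilon)^{j-1}$. This bound does not depend on $\mathbf m$, so $W_\ell\le(1-\epsilon)^{\nu\ell-1}$. Since $W_\ell\le1$ always,
$$\mathbb E W_\ell\le e^{-\theta\ell/2}+(1-\epsilon)^{\nu\ell-1}.$$
This proves the lemma. $\square$
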